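# ACCURACY CRITERIA FOR THE RESIDUALS OF THE CONTRACTION PROXIMAL POINT ALGORITHM WITH TWO MONOTONE OPERATORS AND NO COMMON ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction proximal point algorithm with relative errors is studied for two maximal monotone operators in a Hilbert space that need not have a common zero. The resolvent and relaxation parameters are fixed, and the contraction weights tend to zero. We determine the tolerances $(\eta_n)$ which guarantee that the residuals converge strongly to the gap vector. For subdifferentials of convex functions that are bounded below, the criterion is given by Hilbert's quadratic form, and $\sum\eta_n^2<\infty$ suffices. For general operators having a cycle, and nonincreasing weights, the criterion is stricter, and $\sum\eta_n^p<\infty$ suffices for $p<4/3$. In infinite dimension each criterion is also necessary for its class of operators, and $p=4/3$ fails.

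*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 47H09, 65J15.

*Key words and phrases.* Maximal monotone operator, proximal point algorithm, alternating resolvents, relative error, inconsistent problem, gap vector.

## 1. Introduction

Cheney and Goldstein [6] (1959) observed that alternating projections remain useful for two closed convex subsets $K_1,K_2$ of a Hilbert space $H$ that do not meet: the fixed points of $P_{K_2}P_{K_1}$ are the points of $K_2$ nearest to $K_1$. Bauschke and Borwein [1] showed that, whether or not such points exist, the sequence $x_{2n+1}=P_{K_1}x_{2n}$, $x_{2n+2}=P_{K_2}x_{2n+1}$ satisfies

$$(-1)^n(x_n-x_{n+1})\to g, \tag{1.1}$$

where the *gap vector* $g$ is the element of least norm in $\overline{K_2-K_1}$. The steps of the method thus measure the inconsistency of the problem.

Bauschke, Combettes and Reich [3] replaced the projections by resolvents $J^A_\beta=(I+\beta A)^{-1}$ and $J^B_\beta$ of maximal monotone operators $A$ and $B$. They proved the analogue of (1.1) when the composition has a fixed point and the errors $e_n$ in the resolvents satisfy

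$$\sum_{n=0}^\infty\|e_n\|<\infty. \tag{I}$$

For subdifferentials and exact steps they also treated the case without a fixed point. Related quantitative results are in [11].

Rockafellar [13] introduced errors measured relative to the current step, and Han and He [9] showed that such tolerances need only be square summable. Wang and Xu [15] carried this over to the two-operator contraction algorithm of Boikanyo and Moroşanu [4]. With one index for both half-steps, their method is

$$\tilde x_n=J_n(x_n+e_n),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\gamma_n)x_n+\gamma_n\tilde x_n\big), \tag{1.2}$$

$$\|e_n\|\le\eta_n\|x_n-\tilde x_n\|, \tag{1.3}$$

where $u,x_0\in H$, and $J_n$ is a resolvent of $A$ for even $n$ and of $B$ for odd $n$. They assumed that $S=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$, that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that $\gamma_n$ and the resolvent indices stay away from zero. They proved that $x_n\to P_Su$ if

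$$\sum_{n=0}^\infty\eta_n^2<\infty\qquad\text{or}\qquad\eta_n^2=o(\alpha_n). \tag{II}$$

One often does not know beforehand that $S\neq\emptyset$. If there is a gap, the steps do not vanish and (1.3) permits nonsummable errors. For two parallel lines, $\alpha_n=1/(n+2)$ and $\eta_n=(n+2)^{-3/4}$, both conditions in (II) hold, yet errors along the lines drive $x_n$ to infinity. We therefore ask: *does the algorithm still find the gap vector under (II), and exactly which tolerances guarantee that it does?*

The gap vector depends on the parameters, so we fix $\beta,\mu>0$ and $\gamma,\sigma\in(0,1]$ and take

$$(J_n,\gamma_n)=(J^A_\beta,\gamma)\ \text{ for even } n,\qquad (J_n,\gamma_n)=(J^B_\mu,\sigma)\ \text{ for odd } n. \tag{1.4}$$

The *residuals* are $r_n=\gamma_n(x_n-\tilde x_n)$, and the question is whether $(-1)^nr_n\to g$. Put $\pi_{k,n}=\prod_{j=k+1}^n(1-\alpha_j)$ and consider the criteria

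$$\sum_{j,k=0}^n\frac{\pi_{j,n}\eta_j\,\pi_{k,n}\eta_k}{2n-j-k+1}\to0, \tag{III}$$

$$\sum_{k=0}^n\frac{\pi_{k,n}\eta_k}{(n-k+1)^{1/4}}\to0. \tag{IV}$$

Let $\alpha_n\to0$. We prove that (III) suffices for subdifferentials of convex functions that are bounded below (Theorem 3.2). Since (II) implies (III), the criteria of Wang and Xu survive in this case. In particular they work for any two nonempty closed convex sets, even if the distance is not attained.

For general operators we prove that (IV) suffices, provided that the relaxed resolvents have a cycle and $\alpha_{n+2}\le\alpha_n$ (Theorem 3.4). In infinite dimension both criteria are necessary (Theorem 3.5). Hence (II) does not suffice for general operators, and the critical exponent drops from $2$ to $4/3$. The choice $\alpha_n=0$ is allowed, so we also obtain the exact replacement for (I) in the gap convergence theorem of [3].

The closest results on nonsummable errors that we know concern the iteration of a single mapping. Bravo, Cominetti and Pavez-Signé [5] bound the Krasnosel'skii–Mann residual, under a boundedness assumption, with an error term of order $\sum_k\|e_k\|(n-k+1)^{-1/2}$. A term of this form also occurs in [12]; it need not tend to zero for square summable errors. Yang et al. [16] allow certain nonsummable errors in an anchored method for one operator. Applied to a composition, a fixed point residual controls the sum $r_{2n}+r_{2n+1}$, in which the gap vector cancels. The proximal gradient bounds of [14] apply to two convex functions, but they assume a minimizer and concern the averaged or the best iterate.

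## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, (1.4) holds for all $n\in\mathbb Z$, and

$$\alpha_n\in[0,1),\qquad \alpha_n\to0,\qquad \eta_n\ge0\qquad(n\ge0).$$

Convex functions $f,h$ are assumed proper and lower semicontinuous. A mapping $T:H\to H$ is *firmly nonexpansive* if

$$\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2,\qquad x,y\in H.$$

**Lemma 2.1** ([2]). *Let $\beta>0$.*

(i) *A mapping $J:H\to H$ is firmly nonexpansive if and only if $J=J^A_\beta$ for a maximal monotone $A$, namely $A=(J^{-1}-I)/\beta$.*

(ii) *If $J$ is firmly nonexpansive, so is $(1-\gamma)I+\gamma J$ for $\gamma\in(0,1]$.*

(iii) *For convex $f$, the point $J^{\partial f}_\beta x=\operatorname{prox}_{\beta f}x$ is the minimizer of $\beta f+\frac12\|x-\cdot\|^2$.*

Write $T_k=(1-\gamma_k)I+\gamma_kJ_k$ and $R_k=I-T_k$. Both mappings are nonexpansive. An *exact orbit* is a sequence with $p_{k+1}=T_kp_k$. For two exact orbits, firm nonexpansiveness gives

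$$\|R_kp_k-R_kq_k\|^2\le\|p_k-q_k\|^2-\|p_{k+1}-q_{k+1}\|^2. \tag{2.1}$$

Since $T_{k+2}=T_k$, the quantity

$$s_k(p):=\|p_k-p_{k+2}\|=\|R_kp_k+R_{k+1}p_{k+1}\| \tag{2.2}$$

is nonincreasing in $k$.

A *cycle* is an exact orbit $(z_k)_{k\in\mathbb Z}$ with $z_{k+2}=z_k$. Its *gap vector* is $g=z_0-z_1$, so that $R_kz_k=(-1)^kg$. By (2.1), all cycles have the same gap vector. When a cycle exists, $g=0$ if and only if $S\ne\emptyset$.

For $A=\partial f$ and $B=\partial h$ the gap vector can be defined without a cycle, as in [3]. For even $k$, put $\varphi_k=\beta f$ if $\gamma=1$, and otherwise

$$\varphi_k(x)=\gamma\min_{y\in H}\Big\{\beta f(y)+\frac{\|x-y\|^2}{2(1-\gamma)}\Big\}.$$

For odd $k$, use $h,\mu,\sigma$ in the same way. Then $T_k=\operatorname{prox}_{\varphi_k}$. Indeed, if $\gamma_k<1$, the minimum defining $\varphi_k(T_kx)$ is attained at $J_kx$, so $\nabla\varphi_k(T_kx)=x-T_kx$. Set

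$$\Phi_k(x,y)=\varphi_{k-1}(x)+\varphi_k(y)+\tfrac12\|x-y\|^2.$$

As $\Phi_{k+1}(y,x)=\Phi_k(x,y)$, the number $\Phi^*=\inf\Phi_k$ does not depend on $k$. It is finite if $f$ and $h$ are bounded below. It is also finite if there is a cycle, because then $0\in\partial\Phi_0(z_0,z_1)$.

**Lemma 2.2.** *Assume $\Phi^*>-\infty$, and define the convex functions $F_k(x)=\min_y\Phi_k(x,y)-\Phi^*$. There is a unique $g\in H$ such that*

$$\|R_kx-(-1)^kg\|^2\le4F_k(x),\qquad x\in H,\ k\in\mathbb Z. \tag{2.3}$$

*It is the gap vector of any cycle. Moreover,*

$$F_{k+1}(T_k(x+\zeta))\le F_k(x)+\tfrac12\|\zeta\|^2,\qquad x,\zeta\in H. \tag{2.4}$$

*Proof.* Evaluating $\Phi_0$ at the midpoint of $(x,y)$ and $(x',y')$ gives

$$\|(x-y)-(x'-y')\|^2\le4\big(\Phi_0(x,y)+\Phi_0(x',y')-2\Phi^*\big).$$

Thus $x'-y'$ converges to some $g$ along a minimizing sequence of $\Phi_0$. Passing to the limit and using $\Phi_1(x,y)=\Phi_0(y,x)$, we get

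$$\|x-y-(-1)^kg\|^2\le4(\Phi_k(x,y)-\Phi^*).$$

The choice $y=T_kx$ gives (2.3). Uniqueness follows from $\inf F_0=0$, and the assertion about cycles from $F_0(z_0)=0$.

For (2.4), assume $F_k(x)<\infty$ and put $p=T_k(x+\zeta)$. Then $\zeta$ is a subgradient at $p$ of the $1$-strongly convex function $\Phi_k(x,\cdot)$. So for every $y$,

$$\Phi_k(x,y)\ge\Phi_k(x,p)+\langle\zeta,y-p\rangle+\tfrac12\|y-p\|^2\ge\Phi_{k+1}(p,x)-\tfrac12\|\zeta\|^2 .$$

Minimizing over $y$ gives (2.4). □

We now turn to real sequences. These are indexed by $k\ge-1$, with the conventions $\alpha_{-1}=1$ and $\eta_{-1}=0$. Telescoping gives

$$\sum_{j=-1}^k\alpha_j\pi_{j,n}=\pi_{k,n},\qquad -1\le k\le n. \tag{2.5}$$

For a nonnegative sequence $c$, let

$$|c|^Q_n=\Big\|\sum_{k\le n}c_kt^{n-k}\Big\|_{L^2(0,1)},\qquad |c|^G_n=\sum_{k\le n}\frac{c_k}{(n-k+1)^{1/4}}.$$

Both expressions are monotone, positively homogeneous and subadditive in $c$. If $c_k=0$ for $k>m$, both are nonincreasing in $n\ge m$ and tend to zero. For $W\in\{Q,G\}$, put

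$$W_n(c)=\big|(\pi_{k,n}c_k)_k\big|^W_n,\qquad \widehat W_n(c)=\big|(\pi_{k,n}^{1/2}c_k)_k\big|^W_n .$$

Then (III) means $Q_n(\eta)\to0$, and (IV) means $G_n(\eta)\to0$. Since $\|t^l\|_{L^2}=(2l+1)^{-1/2}$,

$$c_n\le Q_n(c)\le\sum_{k\le n}\frac{\pi_{k,n}c_k}{(n-k+1)^{1/2}}\le G_n(c). \tag{2.6}$$

**Lemma 2.3.** *Let $W\in\{Q,G\}$. If $W_n(c)\to0$, then $\widehat W_n(c)\to0$. In particular, $\widehat W_n(\alpha)\to0$.*

*Proof.* Put $q_{k,n}=\pi_{k,n}^{1/2}$ and $\omega_{m,n}=q_{m+1,n}-q_{m,n}\ge0$, so that $\sum_{m<n}\omega_{m,n}\le1$. Multiply the identity

$$1-q_{k,n}=\sum_{m=k}^{n-1}q_{k,m}(1-q_{m,m+1})$$

by $q_{k,n}$ and use $q_{k,n}\le q_{k,m}q_{m+1,n}$. This gives

$$q_{k,n}\le\pi_{k,n}+\sum_{m=k}^{n-1}\omega_{m,n}\pi_{k,m}.$$

Let $c^m$ be the sequence $(\pi_{k,m}c_k)_{k\le m}$, extended by zero. It follows that

$$\widehat W_n(c)\le W_n(c)+\sum_{m<n}\omega_{m,n}|c^m|^W_n .$$

Here $|c^m|^W_n\le W_m(c)$, and $|c^m|^W_n\to0$ for fixed $m$. Hence $\limsup_n\widehat W_n(c)\le\sup_{m\ge M}W_m(c)$ for every $M$, which proves the first claim.

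By (2.5), $G_n(\alpha)\le L^{-1/4}+\sum_{n-L<k\le n}\alpha_k$ for every $L\ge1$. So $G_n(\alpha)\to0$, and $Q_n(\alpha)\to0$ by (2.6). □

## 3. The algorithm and strong convergence of its residuals

In this section $(x_n)$ is generated by (1.2)–(1.4). The first lemma reduces relative errors to absolute ones.

**Lemma 3.1.** *Let $(w_k)\subset H$ satisfy $w_{k+2}=w_k$. Put*

$$D=\max\{\|x_0-w_0\|,\|u-w_0\|,\|u-w_1\|\},\qquad c_{-1}=D,\qquad c_k=\eta_k\|r_k\|+D\alpha_k\quad(k\ge0).$$

*Then*

$$\|x_0-w_0\|\le c_{-1},\qquad\|x_{k+1}-\alpha_kw_{k+1}-(1-\alpha_k)T_kx_k\|\le c_k. \tag{3.1}$$

*Suppose further that $W\in\{Q,G\}$, that $W_n(\eta)\to0$, and that for some $g\in H$ and $a,C\ge0$,*

$$\|R_{n+1}x_{n+1}-(-1)^{n+1}g\|\le a+C\,\widehat W_n(c),\qquad n\ge0. \tag{3.2}$$

*Then $\limsup_n\|(-1)^nr_n-g\|\le a$.*

*Proof.* Since $J_k$ is nonexpansive, (1.3) gives

$$\|r_k-R_kx_k\|\le\gamma_k\|e_k\|\le\eta_k\|r_k\|, \tag{3.3}$$

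and (3.1) follows. Let $M_n=\max_{0\le k\le n}\|r_k\|$. Then

$$\widehat W_n(c)\le M_n\widehat W_n(\eta)+D\,\widehat W_n(\alpha),$$

where $\widehat W_n(\eta)$ and $\widehat W_n(\alpha)$ tend to zero by Lemma 2.3. Also $\eta_n\to0$ by (2.6). Thus (3.2) and (3.3) provide a constant $K$ such that

$$\|r_{n+1}\|\le2\|R_{n+1}x_{n+1}\|\le K+M_n/2$$

for large $n$. For these $n$ we have $M_{n+1}\le\max\{M_n,2K\}$. So $(M_n)$ is bounded and $\widehat W_n(c)\to0$. Now apply (3.2) and (3.3) again. □

The next proof compares $(x_k)$ with an auxiliary sequence in which each error is spread evenly over the remaining steps. A similar device is used for noisy contractions in [8].

**Theorem 3.2.** *Let $u,x_0\in H$, and let $(x_n)$ be generated by (1.2)–(1.4) with $\alpha_n\to0$. Assume that*

(i) *$A=\partial f$ and $B=\partial h$ with $\Phi^*>-\infty$ (for instance, $f$ and $h$ are bounded below, or a cycle exists);*

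(ii) *the tolerances satisfy* (III).

*Then $(-1)^nr_n$ converges strongly to the gap vector $g$ of Lemma 2.2.*

*Proof.* Given $\varepsilon>0$, choose $w_0,w_1$ with $\Phi_0(w_0,w_1)\le\Phi^*+\varepsilon$, and extend them with period two. Then $F_k(w_k)\le\varepsilon$ for all $k$. Let $c$ be as in Lemma 3.1. Fix $n\ge0$ and put

$$\delta_k=\sum_{j=-1}^k\frac{\pi_{j,k}c_j}{n-j+1},\qquad-1\le k\le n.$$

Define $y_0=w_0$ and

$$y_{k+1}=\alpha_kw_{k+1}+(1-\alpha_k)T_k(y_k+\zeta_k),\qquad0\le k\le n,$$

where $\zeta_k$ points from $y_k$ towards $x_k$ and has length $\min\{\delta_{k-1},\|x_k-y_k\|\}$. We claim that

$$\|x_{k+1}-y_{k+1}\|\le(n-k+1)\delta_k,\qquad-1\le k\le n. \tag{3.4}$$

For $k=-1$ this is the first part of (3.1). If it holds for $k-1$, then $\|x_k-y_k-\zeta_k\|\le(n-k+1)\delta_{k-1}$, and (3.1) yields

$$\|x_{k+1}-y_{k+1}\|\le(1-\alpha_k)(n-k+1)\delta_{k-1}+c_k=(n-k+1)\delta_k.$$

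This proves (3.4). In particular, $\|x_{n+1}-y_{n+1}\|\le\delta_n$.

By convexity and (2.4),

$$F_{k+1}(y_{k+1})\le\alpha_k\varepsilon+(1-\alpha_k)\big(F_k(y_k)+\tfrac12\delta_{k-1}^2\big).$$

Hence $F_{n+1}(y_{n+1})\le\varepsilon+\frac12\sum_{k=-1}^{n-1}\pi_{k,n}\delta_k^2$. From (2.3) and the Cauchy–Schwarz inequality we obtain

$$\begin{aligned}\|R_{n+1}x_{n+1}-(-1)^{n+1}g\|&\le\delta_n+2F_{n+1}(y_{n+1})^{1/2}\\&\le2\sqrt\varepsilon+\Big(3\sum_{k=-1}^n\pi_{k,n}\delta_k^2\Big)^{1/2}.\end{aligned}$$

Put $\hat c_j=\pi_{j,n}^{1/2}c_j$. Since $\pi_{k,n}^{1/2}\pi_{j,k}\le\pi_{j,n}^{1/2}$ for $j\le k$,

$$\sum_{k=-1}^n\pi_{k,n}\delta_k^2\le\sum_{k=-1}^n\Big(\sum_{j\le k}\frac{\hat c_j}{n-j+1}\Big)^2=\sum_{i,j\le n}\frac{\hat c_i\hat c_j}{n-\min\{i,j\}+1}\le2\widehat Q_n(c)^2.$$

Thus (3.2) holds with $W=Q$, $a=2\sqrt\varepsilon$ and $C=\sqrt6$. Apply Lemma 3.1 and let $\varepsilon\to0$. □

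General monotone operators have no potential $\Phi$. In its place we use the following estimate, which is the source of the exponent $1/4$.

**Lemma 3.3.** *Let $A,B$ be maximal monotone, and let $(z_k)$ be a cycle with gap vector $g$. Let $(y_k)_{k\le n+1}$ satisfy $y_k=z_k$ for all sufficiently negative $k$, and put $\xi_k=\|y_{k+1}-T_ky_k\|$. Then*

$$\|R_{n+1}y_{n+1}-(-1)^{n+1}g\|\le11\sum_{k\le n}\frac{\xi_k}{(n-k+1)^{1/4}}.$$

*Proof.* Put $N=n+1$ and $t_j=N-2^j$ for $j\ge0$. For $j\ge1$, let $p^j$ be the exact orbit that starts from $y_{t_j}$ at time $t_j$. It coincides with the cycle for large $j$. Set

$$E_j=\sum_{t_{j+1}\le k<t_j}\xi_k,\qquad b_j=2^{-j/4}E_j,\qquad\Delta^j_k=R_kp^j_k-R_kp^{j+1}_k\quad(k\ge t_j).$$

By nonexpansiveness and (2.1),

$$\|p^j_k-p^{j+1}_k\|\le E_j\quad(k\ge t_j),\qquad\sum_{k\ge t_j}\|\Delta^j_k\|^2\le E_j^2. \tag{3.5}$$

We first estimate $V_j=s_{t_{j-1}}(p^j)$. For $t_j\le k<t_{j-1}$, formula (2.2) and the monotonicity of $s_k$ give

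$$V_j\le s_k(p^j)\le V_{j+1}+\|\Delta_k^j\|+\|\Delta^j_{k+1}\|.$$

Averaging over these $2^{j-1}$ indices and using (3.5), we get $V_j\le V_{j+1}+3\cdot2^{-j/2}E_j$. Since $V_j=0$ for large $j$,

$$V_j\le3\sum_{i\ge j}2^{-i/4}b_i. \tag{3.6}$$

Next fix $j$ and let $d_k=\|p^j_k-p^{j+1}_k\|$. By the triangle inequality,

$$d_N-d_{N+2}\le s_N(p^j)+s_N(p^{j+1})\le V_j+V_{j+1}.$$

Therefore (2.1), (3.5) and (3.6) imply

$$\|\Delta_N^j\|^2\le d_N^2-d_{N+2}^2\le2E_j(V_j+V_{j+1})\le12\,b_j\sum_{i\ge j}2^{-(i-j)/4}b_i.$$

The Cauchy–Schwarz inequality now yields

$$\|R_Np^1_N-R_Nz_N\|\le\sum_{j\ge1}\|\Delta^j_N\|\le\Big(\frac{12}{1-2^{-1/4}}\Big)^{1/2}\sum_{j\ge1}b_j\le9\sum_{j\ge1}b_j.$$

Each index $k$ occurring in $E_j$ satisfies $2^{-j/4}\le2^{1/4}(N-k)^{-1/4}$, and $9\cdot2^{1/4}<11$. The two remaining indices are covered by $\|R_Ny_N-R_Np^1_N\|\le\xi_{n-1}+\xi_n$. □

**Theorem 3.4.** *Let $u,x_0\in H$, and let $(x_n)$ be generated by (1.2)–(1.4) with $\alpha_n\to0$. Assume that*

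(i)′ *$A$ and $B$ are maximal monotone and have a cycle $(z_k)$, with gap vector $g$;*

(ii)′ *the tolerances satisfy* (IV);

(iii)′ *$\alpha_{n+2}\le\alpha_n$ for all $n$.*

*Then $(-1)^nr_n$ converges strongly to $g$.*

*Proof.* Take $w_k=z_k$ in Lemma 3.1 and put $\rho_k=\sum_{j=-1}^k\pi_{j,k}c_j$. From (3.1),

$$\|x_{k+1}-z_{k+1}\|\le\rho_k\quad(k\ge-1),\qquad\|x_{k+1}-T_kx_k\|\le c_k+\alpha_k\rho_{k-1}\quad(k\ge0).$$

Fix $n\ge0$, and write $\kappa_k=(n-k+1)^{-1/4}$ and $\Gamma=\|R_{n+1}x_{n+1}-(-1)^{n+1}g\|$. For $-1\le m\le n$, apply Lemma 3.3 with $y_k=z_k$ for $k\le m$ and $y_k=x_k$ for $k>m$. This gives

$$\frac{\Gamma}{11}\le\kappa_m\rho_m+\sum_{k=m+1}^n\kappa_k(c_k+\alpha_k\rho_{k-1}).$$

We average over $m$ with the weights $\alpha_m\pi_{m,n}$, whose sum is $1$. Using (2.5) and $\pi_{k,n}\rho_k=\sum_{j\le k}\pi_{j,n}c_j$, we find

$$\begin{aligned}\frac{\Gamma}{11}&\le\sum_{m=-1}^n\alpha_m\kappa_m\pi_{m,n}\rho_m+\sum_{k=0}^n\kappa_k\pi_{k-1,n}(c_k+\alpha_k\rho_{k-1})\\&\le\sum_{j=-1}^n\pi_{j,n}c_j\Big(\kappa_j+2\sum_{k=j}^n\alpha_k\kappa_k\Big).\end{aligned} \tag{3.7}$$

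Consider the indices of one parity in $[j,n]$, and suppose there are $l\ge1$ of them. Then $n-j+1\le3l$, so the mean of $\kappa_k$ over these indices is at most

$$\frac1l\sum_{i=1}^li^{-1/4}\le\frac43\,l^{-1/4}\le2\kappa_j.$$

Along these indices $\kappa_k$ increases, while $\alpha_k$ is nonincreasing by (iii)′. Chebyshev's sum inequality, applied to each parity, gives

$$\sum_{k=j}^n\alpha_k\kappa_k\le2\kappa_j\sum_{k=j}^n\alpha_k\le2\kappa_j\Big(1+\log\frac1{\pi_{j,n}}\Big)\le4\kappa_j\pi_{j,n}^{-1/2}.$$

Inserting this in (3.7), we obtain $\Gamma\le99\,\widehat G_n(c)$. Lemma 3.1 with $a=0$ completes the proof. □

We next show that neither criterion can be weakened. The second example uses an averaged shift, a familiar test case for rates of asymptotic regularity (see [7]).

**Theorem 3.5.** *Let $H$ be infinite dimensional, and let $\beta,\mu,\gamma,\sigma,(\alpha_n),(\eta_n)$ be any parameters as in Section 2.*

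(a) *If* (III) *fails, then $(-1)^nr_n$ does not converge strongly for some run of (1.2)–(1.4) in which $A$ and $B$ are the normal cones of two closed affine subspaces.*

(b) *If* (IV) *fails, then $(-1)^nr_n$ does not even converge weakly for some run in which $A$ and $B$ are maximal monotone with affine graphs, one of them being a normal cone.*

*In both cases a cycle exists. If the expression in the relevant criterion is unbounded, the residuals can be made unbounded.*

*Proof.* Let $W=Q$ in case (a) and $W=G$ in case (b). By subadditivity, the criterion fails for the restriction of $\eta$ to the even indices or to the odd ones. We treat the even case; in the odd case interchange the roles of $A$ and $B$. We may thus assume $\eta_k=0$ for odd $k$. Then $W_n(\eta)\le W_{n-1}(\eta)$ for odd $n$. So there is $\theta>0$ with $W_n(\eta)>2\theta$ for infinitely many even $n$.

*Step 1: Reduction to a linear estimate.* Let $L_0,L_1$ be linear firmly nonexpansive mappings on a separable Hilbert space $X$. Put

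$$S_i=I-\gamma_i(I-L_i)\quad(i=0,1),\qquad\Lambda_l=(I-S_1)(S_0S_1)^{l/2}L_0\quad(l=0,2,4,\dots).$$

By (2.1), $\Lambda_ly\to0$ for each $y\in X$. In Steps 2 and 3 we choose $X,L_0,L_1$, unit vectors $v_l$ and a constant $\nu>0$ such that, for all finitely supported $t_l\ge0$ indexed by even $l$,

$$\Big\|\sum_lt_l\Lambda_lv_l\Big\|\ge\nu\cdot\begin{cases}\Big(\sum_{l,l'}\dfrac{t_lt_{l'}}{l+l'+1}\Big)^{1/2}&\text{in case (a)},\\[2mm]\sum_lt_l(l+1)^{-1/4}&\text{in case (b)}.\end{cases} \tag{3.8}$$

Assume this for now. Embed $\mathbb R\oplus X$ in $H$ and define

$$J_0(s,y)=(0,L_0y),\qquad J_1(s,y)=(1,L_1y),$$

letting both act as the identity on the orthogonal complement. By Lemma 2.1, these are the resolvents $J^A_\beta,J^B_\mu$ of maximal monotone operators with affine graphs. There is a cycle with $y=0$, because the scalar part of $T_1T_0$ is a strict contraction.

Take $u=x_0=(\frac12,0)$ and errors $e_k\in X$. The scalar component of $x_k$ stays in $[0,1]$. With $\tau=\min\{\frac12,\gamma,\sigma\}$, it is at least $\tau$ for even $k$ and at most $1-\tau$ for odd $k$. Thus $\|x_k-\tilde x_k\|\ge\tau$, and any errors with $\|e_k\|\le\tau\eta_k$ satisfy (1.3). For even $n$, the $X$-component of $r_{n+1}$ is

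$$\gamma\sum_{k\le n,\ k\text{ even}}(1-\alpha_k)\pi_{k,n}\Lambda_{n-k}e_k. \tag{3.9}$$

We choose the errors in blocks, starting with $n_0=0$ and $e_0=0$. Suppose they are fixed up to the index $n_{i-1}$. Pick an even $m_i>n_{i-1}$ such that their contribution to (3.9) has norm at most $1/i$ for all even $n\ge m_i$. Since $W_n$ tends to zero on finitely supported sequences, there is an even $n_i>m_i$ with

$$W_{n_i}\big((\eta_k1_{\{k>m_i\}})_k\big)\ge\theta.$$

Put $e_k=\tau\eta_kv_{n_i-k}$ for even $k\in(m_i,n_i]$, and $e_k=0$ for the other $k\in(n_{i-1},n_i]$.

At $n=m_i$, the vector (3.9) has norm at most $1/i$. At $n=n_i$, by (3.8), its norm is at least

$$\nu\gamma\tau\Big(1-\max_{k\ge0}\alpha_k\Big)\theta-\frac1i.$$

The maximum is less than $1$, so the residuals of odd index do not converge strongly. If $W_n(\eta)$ is unbounded, choose the parity so that it stays unbounded, and replace $\theta$ by $i$ in the $i$th block. The residuals are then unbounded.

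*Step 2: Proof of (3.8) in case (a).* Let $X=\bigoplus_{j\ge0}\mathbb R^2$. In the $j$th plane take a wedge of angle $\vartheta_j\in(0,\pi/2)$, where $\sin^2\vartheta_j=2^{-j-2}$. Let $L_0$ and $L_1$ act there as the orthogonal projections onto its first and second boundary lines. Then $J_0$ and $J_1$ are projections onto closed affine subspaces. For $2^j\le l+1<2^{j+1}$, let $v_l$ be the unit vector on the first edge of the $j$th wedge.

The wedge is invariant under $S_0$ and $S_1$. If $a$ and $b$ are the distances from one of its points to the two lines, these mappings act by

$$S_0:(a,b)\mapsto\big((1-\gamma)a,\ b+\gamma a\cos\vartheta_j\big),\qquad S_1:(a,b)\mapsto\big(a+\sigma b\cos\vartheta_j,\ (1-\sigma)b\big).$$

Each multiplies $a+b$ by at least $\cos\vartheta_j$. After $S_0$, the second distance is at least $\gamma(a+b)\cos\vartheta_j$. The point $L_0v_l=v_l$ has $(a,b)=(0,\sin\vartheta_j)$, and $\cos^{2l}\vartheta_j\ge1-l2^{-j-2}\ge\frac12$. Hence $\Lambda_lv_l$ is a positive multiple of the inner normal to the second edge, and

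$$\|\Lambda_lv_l\|\ge\gamma\sigma\cos^l\vartheta_j\sin\vartheta_j\ge\tfrac13\gamma\sigma2^{-j/2}.$$

With $\chi_j=2^{-j/2}\sum_{2^j\le l+1<2^{j+1}}t_l$, it follows that $\|\sum_lt_l\Lambda_lv_l\|^2\ge(\gamma\sigma/3)^2\sum_j\chi_j^2$. On the other hand,

$$\sum_{l,l'}\frac{t_lt_{l'}}{l+l'+1}\le\sum_{i,j}2^{-|i-j|/2}\chi_i\chi_j\le6\sum_j\chi_j^2.$$

This proves (3.8).

*Step 3: Proof of (3.8) in case (b).* Let $X=\ell^2(\{0,1,2,\dots\})$, let $v_0=(1,0,0,\dots)$, and let $(Uy)(j)=y(j+1)$. Take

$$L_0=\tfrac12(I+U),\qquad L_1y=y-y(0)v_0.$$

The mapping $L_0$ is firmly nonexpansive because $\|U\|\le1$, and $L_1$ is an orthogonal projection. We have $S_0=(1-\lambda)I+\lambda U$ with $\lambda=\gamma/2$, and $(I-S_1)y=\sigma y(0)v_0$.

The mappings $S_0$ and $S_1$ preserve coordinatewise order. Moreover, $S_1$ changes only the coordinate $0$, which has no influence on the other coordinates. Let

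$$B_i(j)=\binom{i-1}{j}\lambda^j(1-\lambda)^{i-1-j},\qquad 0\le j<i.$$

For $v\ge0$ we have $L_0v\ge v/2$, and therefore, for $i\ge1$,

$$(\Lambda_{2i}v)(0)\ge\frac{\sigma\lambda}2\,(S_0^{i-1}v)(1)=\frac{\sigma\lambda}2\sum_{j<i}B_i(j)\,v(j+1). \tag{3.10}$$

The distribution $B_i$ has variance at most $i/4$. By Chebyshev's inequality, it gives mass at least $3/4$ to a set of at most $3\sqrt i$ points. Hence $\|B_i\|_2\ge\frac{\sqrt3}4i^{-1/4}$.

Take $v_{2i}(j+1)=B_i(j)/\|B_i\|_2$ for $0\le j<i$, with the other coordinates zero. Then (3.10) and $(\Lambda_0v_0)(0)=\sigma/2$ give $\nu>0$ such that $(\Lambda_lv_l)(0)\ge\nu(l+1)^{-1/4}$ for every even $l$. This proves (3.8). Finally, the vectors (3.9) lie in $\mathbb Rv_0$, so they do not converge weakly either. □

Let $\mathcal C$ be the class of pairs $(A,B)$ satisfying (i) of Theorem 3.2, and $\mathcal M$ the class satisfying (i)′ of Theorem 3.4. Call $(\eta_n)$ *admissible* for a class if $(-1)^nr_n\to g$ for every pair in the class and every run of (1.2)–(1.4).

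**Corollary 3.6.** *Let $H$ be infinite dimensional, $\alpha_n\to0$ and $1\le p<\infty$.*

(a) *Admissibility for $\mathcal C$ is equivalent to* (III). *It holds if $\eta_n^2=o(\alpha_n+1/n)$. It holds for all $\eta\in\ell^p$ if and only if $p\le2$.*

(b) *Let $\alpha_{n+2}\le\alpha_n$. Admissibility for $\mathcal M$ is equivalent to* (IV). *It holds if $\eta_n^{4/3}=o(\alpha_n+1/n)$. It holds for all $\eta\in\ell^p$ if and only if $p<4/3$.*

(c) *Let $\alpha_n=(n+2)^{-a}$ and $\eta_n=(n+2)^{-b}$, with $0<a\le1$ and $b>0$. Then $\eta$ is admissible for $\mathcal C$ if and only if $b>a/2$, and for $\mathcal M$ if and only if $b>3a/4$.*

*Proof.* The equivalences with (III) and (IV) are Theorems 3.2, 3.4 and 3.5. Recall that $W_n$ tends to zero on finitely supported sequences. Hence $W_n(\eta)\to0$ if $\eta_k=o(c_k)$ and $\sup_nW_n(c)<\infty$. Likewise, a uniform bound $W_n(c)\le K\|c\|_p$ implies $W_n(\eta)\to0$ for all $\eta\in\ell^p$.

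Hilbert's inequality [10, Chapter IX] implies $\sum_{i,j\ge0}t_it_j/(i+j+1)\le4\sum_it_i^2$. So $Q_n(c)\le2\|c\|_2$, and $Q_n(\alpha^{1/2})\le2$ by (2.5). Hölder's inequality gives $G_n(c)\le K_p\|c\|_p$ for $p<4/3$. For $0<s<1$, the sums $\sum_{k=0}^n(k+1)^{s-1}(n-k+1)^{-s}$ are bounded in $n$. With (2.6), this bounds $Q_n$ on $((k+1)^{-1/2})_{k\ge0}$ and $G_n$ on $((k+1)^{-3/4})_{k\ge0}$.

To bound $G_n(\alpha^{3/4})$ in (b), let $a_k=\alpha_k+\alpha_{k+2}+\cdots$, the sum running over indices up to $n$. Then $a_k\le(n-k+1)\alpha_k$ and $\pi_{k,n}\le e^{1-a_k}$. For $\alpha_k>0$ this gives

$$\frac{\pi_{k,n}\alpha_k^{3/4}}{(n-k+1)^{1/4}}\le\alpha_ke^{1-a_k}a_k^{-1/4}\le e\int_{a_k-\alpha_k}^{a_k}e^{-s}s^{-1/4}\,ds.$$

For indices of one parity these intervals do not overlap, so $G_n(\alpha^{3/4})$ is bounded. All the sufficient conditions follow.

For the converse statements, note that $\pi_{n-l,n}\to1$ for fixed $l$. The norm of the functional $G_n$ on $\ell^{4/3}$ is $\big(\sum_k\pi_{k,n}^4/(n-k+1)\big)^{1/4}$, which therefore tends to infinity. The indicator of $(n-L,n]$ has $\ell^p$ norm $L^{1/p}$, while its value under $Q_n$ is at least $\sqrt L/2$ for large $n$. By the uniform boundedness principle, $G_n(\eta)$ is unbounded for some nonnegative $\eta\in\ell^{4/3}$, and $Q_n(\eta)$ is unbounded for some nonnegative $\eta\in\ell^p$ whenever $p>2$.

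In (c), take $L=\lfloor n^a/2\rfloor$. For large $n$ we have $\pi_{k,n}\ge e^{-2}$ on $(n-L,n]$. Hence

$$Q_n(\eta)\ge e^{-2}\eta_n\sqrt{L/2},\qquad G_n(\eta)\ge e^{-2}\eta_nL^{3/4},$$

which gives the necessity of both thresholds. □

**Remark 3.7.** For exact steps and $\alpha_n=0$, Lemma 3.3 gives

$$\|(-1)^nr_n-g\|\le11\|x_0-z_0\|(n+1)^{-1/4}$$

whenever a cycle exists. As a bound uniform in $x_0$, this has the right order even when there is a common zero. Indeed, take $J_0=L_0$ and $J_1=L_1$ from Step 3, and $x_0=v_l$. Since $S_0v_l\ge v_l/2$, the argument for (3.10) gives $\|r_{l+1}\|\ge\nu(l+1)^{-1/4}$.

**Remark 3.8.** The necessity of (IV) does not use condition (iii)′, and we do not know whether its sufficiency needs it. Both examples in Theorem 3.5 are infinite dimensional. The sufficient conditions hold in every Hilbert space, but we have not determined the exact criteria in a fixed finite dimension.
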